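# How many test functions can be bootstrapped on a dependency graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmes and Reinert proposed resampling the neighborhoods of a dependency graph, and assessed the result on smooth functionals of the bootstrap empirical measure. This paper determines how far such a procedure can be improved when the weights may depend on the data in any way. We consider $n$ observations with a known dependency graph of degree at most $d$, where $d\ge3$ is fixed, and bounded test functions whose means are the same at every vertex. For $p$ test functions, the least achievable error, in the worst case over graphs, classes and laws, has exact order
$$\min\{1,\ p/n+\sqrt{\log(2p)/n}\}.$$
Uniform consistency is therefore possible exactly when $p=o(n)$, whereas $\log p=o(n)$ suffices for independent data. For classes of VC type with integer exponent $v\ge10$, the worst-case error lies between constant multiples of $n^{-1/(v-7)}$ and $n^{-1/(v+1)}$, so it vanishes exactly when $v=o(\log n)$. The lower bounds $\min\{1,p/n\}$ and $n^{-1/(v-7)}$ persist, for large $n$ and $p$, when the weights are chosen with knowledge of the true law. The upper bounds are attained by Gaussian weights found by convex programming.

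## 1. Overview

A bootstrap reweights the observations, and one set of weights serves many statistics at once. For independent data it handles whole Donsker classes [17], and far more means than there are observations [4]. Holmes and Reinert [8] sought the same for data with a dependency graph. They resample neighborhoods, and judge the resulting random measure on smooth functionals of arbitrarily many bounded test functions. Their procedure recovers the right covariance on a disjoint union of equal cliques. In their other examples the covariance needs a separate correction.

We ask whether better weights, chosen after seeing the data, can remove the need for a correction. On graphs of bounded degree, with bounded test functions and common means, they can for $o(n)$ test functions, and in the worst case for no more. The obstruction comes from the edge field of Diaconis and Evans [5], which Holmes and Reinert used in their simulations. This field sums to zero. To respect that fact in many coordinates, the weights must nearly agree across each edge. On an expander they are then nearly constant, and cannot reproduce the fluctuations of any other coordinate.

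Kojevnikov [9] proved consistency of network bootstraps in fixed dimension, under conditions on the overlap of neighborhoods. In high dimensions, Gaussian approximations are given by Chang, Chen and Wu [3] and by Sasaki and Zheng [18], who also estimate the covariance. The negative results known to us concern either particular families of procedures, as in McCullagh [14] and Leung's conductance criterion for clustering [13], or models in which consistent estimation itself can be impossible [11, 15]. In our setting the sampling law can be estimated at the usual rate $\sqrt{\log(2p)/n}$. What fails is reweighting as such, including data-dependent schemes like the matched-block bootstrap [2].

Section 2 gives the notation and the two main theorems. Section 3 proves the lower bounds, and Section 4 constructs a bootstrap attaining the upper bounds. Section 5 treats expanders, the circle and half-spaces.

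## 2. Notation

### 2.1. Dependency graphs and test functionals

Throughout, $d\ge3$ is fixed, $\gamma=d+1$, and $c,C$ denote positive constants depending only on $d$. Let $\Gamma$ be a graph on $\{1,\dots,n\}$ with degrees at most $d$, and let $S_i$ consist of $i$ and its neighbors. It is a *dependency graph* for $X=(X_1,\dots,X_n)$ if $(X_i)_{i\in I}$ and $(X_j)_{j\in J}$ are independent whenever $I,J$ are disjoint and no edge joins them.

Let $\Phi$ be a countable class of measurable functions with values in $[-1,1]$. Write $\mathcal P(\Gamma,\Phi)$ for the laws with dependency graph $\Gamma$ under which $E\phi(X_i)$ does not depend on $i$, for each $\phi\in\Phi$. Put
$$P_n=\frac1n\sum_i\delta_{X_i},\qquad P=EP_n,\qquad G_n=\sqrt n(P_n-P),\qquad \langle\nu,\phi\rangle=\int\phi\,d\nu .$$

Following [8], let $\mathcal F$ consist of the functionals
$$H(\nu)=f(\langle\nu,\phi_1\rangle,\dots,\langle\nu,\phi_l\rangle),\qquad l\ge1,\quad \phi_a\in\Phi,\tag{2.1}$$
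where $f$ is bounded and $C^3$, and the supremum norms of its partial derivatives satisfy
$$\sum_a\|f_{(a)}\|\le1,\qquad\sum_{a,b}\|f_{(a,b)}\|\le1,\qquad\sum_{a,b,e}\|f_{(a,b,e)}\|\le1 .$$
If instead each $\phi_a$ is a linear combination of members of $\Phi$, with coefficients of absolute sum at most $B\ge1$, then $H/B^3\in\mathcal F$ by the chain rule.

### 2.2. Bootstraps with arbitrary weights

A *bootstrap* is a random measure
$$\xi=\sum_iu_i\delta_{X_i},\qquad\sum_iu_i=0,$$
where the conditional law of $u$ given $X$ is arbitrary. In [8], $u_i=(w_i-1)/\sqrt n$. The definition covers every multiple of a difference of two probability measures on the sample. It excludes procedures that create new data points, such as the parametric bootstrap.

With $E^*$ denoting expectation given $X$, define the error and the minimax risk by
$$\rho=\sup_{H\in\mathcal F}|E^*H(\xi)-EH(G_n)|,\qquad R(\Gamma,\Phi)=\inf_\xi\sup_{\mathcal P(\Gamma,\Phi)}E\rho .$$
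Let $R_n(p)$ be the supremum of $R(\Gamma,\Phi)$ over all graphs as above and all classes of at most $p$ functions.

**Theorem 2.1.** *For all $n,p\ge1$,*
$$c\min\Big\{1,\frac pn+\sqrt{\frac{\log 2p}{n}}\Big\}\le R_n(p)\le C\min\Big\{1,\frac pn+\sqrt{\frac{\log 2p}{n}}\Big\}.$$

Let $N(\epsilon)$ be the least number such that, for every probability measure $Q$, the class $\Phi$ contains an $\epsilon$-net in $L_1(Q)$ of at most that size. We call $\Phi$ *of VC type with exponent $v$* if $N(\epsilon)\le(10/\epsilon)^v$ for $0<\epsilon\le1$.

Haussler [7] proved that a class of sets of VC dimension at most $v$ has $N(\epsilon)\le e(v+1)(2e/\epsilon)^v$. For $v\ge10$ we have $8e(v+1)(2e)^v\le10^v$, so a union of up to eight such classes is of VC type with exponent $v$. Let $R_n^{\rm VC}(v)$ be the supremum of $R(\Gamma,\Phi)$ over graphs and classes with this exponent.

**Theorem 2.2.** *For all $n\ge1$ and all integers $v\ge10$,*
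$$c\,n^{-1/(v-7)}\le R_n^{\rm VC}(v)\le C\,n^{-1/(v+1)} .$$
*The constants do not depend on $v$. Hence $R_n^{\rm VC}(v_n)\to0$ if and only if $v_n=o(\log n)$.*

### 2.3. Standard tools

**Edge fields.** Orient the edges of a graph. For an edge $e$ from $j$ to $i$, put $(\nabla u)_e=u_i-u_j$. For edge variables $\beta$, the field of [5] is
$$(\operatorname{div}\beta)_i=\sum_{e\text{ into }i}\beta_e-\sum_{e\text{ out of }i}\beta_e .$$
It satisfies $u\cdot\operatorname{div}\beta=\nabla u\cdot\beta$, and in particular it sums to zero.

**Expanders.** By [1] and Cheeger's inequality, there is $\lambda_*>0$ such that for every even $m\ge4$ some cubic graph on $m$ vertices satisfies
$$|\nabla u|^2\ge\lambda_*\sum_i|u_i-\bar u|^2=\frac{\lambda_*}{2m}\sum_{i,j}|u_i-u_j|^2,\qquad u\in\mathbb C^m.\tag{2.2}$$
Here $\bar u$ is the average of the $u_i$. We call such a graph a *cubic expander*.

**Two smooth functions.** Put $h(x)=x/\sqrt{1+x^2}$ and $\psi=h^2$. Then $\frac12\min(1,x^2)\le\psi(x)\le\min(1,x^2)$. Also $\psi(x)=E(1-\cos\omega x)$, where $\omega$ has density $e^{-|\omega|}/2$. This representation and the Cauchy–Schwarz inequality give, respectively,
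$$\psi(x-y)\le2\psi(x)+2\psi(y),\qquad E\psi(W)\ge\frac{(EW^2)^2}{EW^2+EW^4}.\tag{2.3}$$

**A uniform law.** The sets $\{x\in\mathbb R^M:|t\cdot x|\ge s\}$ have VC dimension $O(M)$. For i.i.d. vectors $\beta_1,\dots,\beta_q$, it follows from [20, Theorem 8.3.23] that
$$E\sup_{t,s}\Big|\frac1q\#\{a:|t\cdot\beta_a|\ge s\}-\Pr(|t\cdot\beta_1|\ge s)\Big|\le C\sqrt{M/q}.\tag{2.4}$$
Integrating against $\psi'(s)\,ds$ on $(0,\infty)$ gives the same bound for averages of $\psi(t\cdot\beta_a)$.

## 3. Lower bounds for the bootstrap empirical measure

### 3.1. A general bound

The first lemma is an instance of the small-ball method of Koltchinskii and Mendelson [12].

**Lemma 3.1.** *Let $\varepsilon_1,\dots,\varepsilon_q$ be independent and uniform on $\{-1,1\}^M$, with $q/M$ larger than a suitable absolute constant. With probability at least $1-\frac12e^{-M}$, every $t\in\mathbb R^M$ satisfies*
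$$\frac1q\sum_a(t\cdot\varepsilon_a)^2\le4|t|^2,\qquad\#\{a:|t\cdot\varepsilon_a|\ge|t|/2\}\ge q/8 .$$

*Proof.* The matrix with rows $\varepsilon_a$ has norm at most $\sqrt q+C(\sqrt M+s)$ with probability at least $1-2e^{-s^2}$ [20, Theorem 4.6.1]. This gives the first assertion.

Since $E(t\cdot\varepsilon_1)^4\le3|t|^4$, the Paley–Zygmund inequality gives $\Pr(|t\cdot\varepsilon_1|\ge|t|/2)\ge3/16$. By (2.4) and the bounded differences inequality, the supremum in (2.4) exceeds $1/16$ with probability at most $e^{-cq}$. ∎

**Proposition 3.2.** *Let $\Gamma_0$ be a subgraph of $\Gamma$ with $m$ vertices, and let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of the form $|\nabla u|^2$ on $\Gamma_0$. Let $1\le k<m$ and $p\ge C_0m$, where $C_0$ depends only on $d$. There are a class $\Phi$ of at most $p$ functions, a law in $\mathcal P(\Gamma,\Phi)$, and an event of probability at least $1-e^{-m}$ on which every bootstrap satisfies*
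$$\rho\ge c\,\frac mn\min\{\lambda_{k+1},k^{-1/2}\}.$$
*If $\Gamma_0$ is regular and $m=n$, the observations are identically distributed.*

**Remark.** The law is chosen before the bootstrap, so knowing it does not help.

*Proof.* We may assume that $\lambda=\lambda_{k+1}>0$. Note that $\lambda\le2d$. Put $q=\lfloor p/2\rfloor$ and $\tau=m/n$.

For each $a\le q$, take independent random signs $Y_{ia}$ and $\varepsilon'_{ia}$ at the vertices of $\Gamma_0$, and an independent vector $\varepsilon_a$ of independent signs on its edges. For $\eta\in[0,1]$, to be chosen, set
$$Z_{ia}=\gamma^{-1}\{(\operatorname{div}\varepsilon_a)_i+\eta\varepsilon'_{ia}\},\qquad X_i=(Y_{ia},Z_{ia})_{a\le q}.$$
Put $X_i=0$ outside $\Gamma_0$, and let $\Phi$ consist of the coordinate functions on $[-1,1]^{2q}$. Disjoint sets of vertices with no edge between them use disjoint sets of signs, so the law belongs to $\mathcal P(\Gamma,\Phi)$.

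The coordinates of $G_n$ are $T_a=n^{-1/2}\sum_iY_{ia}$ and $T'_a=\eta\gamma^{-1}n^{-1/2}\sum_i\varepsilon'_{ia}$. By independence, symmetry and (2.3),
$$Eh(T_a)h(T_b)=\theta\,\mathbf 1(a=b)\ \text{ with }\theta\ge\tau/4,\qquad E\psi(T'_a)\le\eta^2\tau.\tag{3.1}$$

Work on the event that Lemma 3.1 holds both for the vectors $(Y_{ia})_i$ and for the vectors $(\varepsilon_a,(\varepsilon'_{ia})_i)$. Only the weights on $\Gamma_0$ matter, so let $u\in\mathbb R^m$ be arbitrary. The coordinates of $\xi$ are
$$y_a=(\mathbf Yu)_a=\sum_iu_iY_{ia},\qquad z_a=\gamma^{-1}\Big(\nabla u\cdot\varepsilon_a+\eta\sum_iu_i\varepsilon'_{ia}\Big).$$
The lemma gives
$$\frac1q\sum_a\psi(z_a)\ge c\min(1,|\nabla u|^2).\tag{3.2}$$

Equip $\mathbb R^q$ with the inner product $(y,y')=q^{-1}\sum_ay_ay'_a$ and its norm $\|\cdot\|$. Write $u=u_0+u_1$, where $u_0$ is the projection on the span of the first $k$ eigenvectors. Let $\Pi$ be the orthogonal projection on the image of that span under $\mathbf Y$. It has rank at most $k$ and does not depend on $u$.

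Put $s_a=h(y_a)$, so that $\|s\|\le\min(1,2|u|)$. The two assertions of the lemma give
$$(s,y)\ge\frac{|u|}{16}\,h(|u|/2)\ge\frac{|u|\,\|s\|}{72}$$
and
$$(s,y)=(\Pi s,\mathbf Yu_0)+(s,\mathbf Yu_1)\le2|u|\,\|\Pi s\|+2|u_1|\,\|s\| .$$
For $u\ne0$ we have $\|s\|\,|u_1|/|u|\le2\min(1,|u_1|)$. Hence, for all $u$,
$$\|s\|\le144\|\Pi s\|+288\min(1,|u_1|).$$
Since $|u_1|^2\le|\nabla u|^2/\lambda$ and $\lambda\le2d$, (3.2) yields
$$\|s\|^2\le C\|\Pi s\|^2+\frac{C}{\lambda q}\sum_a\psi(z_a).\tag{3.3}$$

Now let $u$ have any conditional law. By (3.1), $E^*s_as_b=\theta\mathbf 1(a=b)+\Delta_{ab}$ with $|\Delta_{ab}|\le C\rho$. As $\sum_{a,b}\Pi_{ab}^2\le k$,
$$E^*\|\Pi s\|^2=\frac1q\sum_{a,b}\Pi_{ab}E^*s_as_b\le\frac{k\theta}{q}+C\sqrt k\,\rho .$$
Taking expectations in (3.3) therefore gives
$$\theta-C\rho\le\frac{Ck\theta}{q}+C\sqrt k\,\rho+\frac{C(\eta^2\tau+\rho)}{\lambda}.$$
Choose $C_0$ large and $\eta^2=c\lambda$ with $c$ small. Then $Ck\theta/q+C\eta^2\tau/\lambda\le\theta/2$, and so $\tau\le C(\sqrt k+\lambda^{-1})\rho$. The assertion about identical distributions follows from the symmetry of the signs. ∎

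*Proof of the lower bound in Theorem 2.1.* The square-root term follows from a standard testing argument. Let $p\le n$, and let the $X_i$ be i.i.d. with $p$ independent symmetric coordinates in $\{-1,0,1\}$. Take the coordinate functions as $\Phi$.

Under the law $Q_0$, each coordinate is nonzero with probability $\pi=1/2$. Under $Q_a$, this probability is changed to $1/2+\eta$ in coordinate $a$, where $4n\eta^2=\log(1+p)$. Then
$$\chi^2\Big(\frac1p\sum_aQ_a,\ Q_0\Big)=\frac{(1+4\eta^2)^n-1}{p}\le1 ,$$
so the two error probabilities of any test between $Q_0$ and the mixture sum to at least $1/2$.

The expected cosine of a coordinate of $G_n$ is $\kappa(\pi)=\{1-\pi(1-\cos n^{-1/2})\}^n$, and $\kappa'\le-c$ on $[0,1]$. Given a bootstrap, accept $Q_0$ when $|E^*\cos\langle\xi,\phi\rangle-\kappa(1/2)|<c\eta/2$ for all $\phi\in\Phi$. An error forces $\rho\ge c\eta/2$. Thus
$$R_n(p)\ge c\sqrt{\log(2p)/n},\qquad p\le n.\tag{3.4}$$

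For general $p$, let $m$ be the largest even integer not exceeding $\min(n,p/C_0)$. If $m\ge4$, apply Proposition 3.2 with $k=1$ to a cubic expander on $m$ vertices, padded with isolated vertices. This gives $R_n(p)\ge c\min(1,p/n)$. If $m<4$, then $\min(1,p/n)\le C/n$, and the same bound follows from (3.4) with $p=1$. ∎

### 3.2. Classes of VC type

To keep the VC dimension small, we replace the signs by differences of indicators of sparse random sets.

**Proposition 3.3.** *Let $n$ be even and larger than an absolute constant, let $\Gamma$ be a cubic expander on $n$ vertices, and let $v\ge10$ be an integer. There are a class of sets of VC type with exponent $v$, and identically distributed observations with dependency graph $\Gamma$, such that with probability at least $1/2$ every bootstrap has $\rho\ge c\,n^{-1/(v-7)}$.*

*Proof.* We shall choose $C_1$ large and then $c_1\le1/2$ small. Put
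$$J=100n^2,\qquad\delta=c_1n^{-1/(v-7)},\qquad q=\lceil C_1n/\delta^2\rceil .$$
Take variables $U_i,U'_i$ for the vertices, and $U_{ij}$ for the ordered pairs of neighbors. These $5n$ variables are independent and uniform on $\{1,\dots,J\}$. Let
$$X_i=\big(U_i,U'_i,(U_{ij},U_{ji})_{j\sim i}\big)\in\{1,\dots,J\}^8 .$$

Given sets $A_1,\dots,A_q\subset\{1,\dots,J\}$, let $\Phi$ consist of the indicators of $\{x:x_l\in A_a\}$ for $l\le8$ and $a\le q$. For an edge $e$ from $j$ to $i$, put $\beta_{ea}=\mathbf 1_{A_a}(U_{ij})-\mathbf 1_{A_a}(U_{ji})$. Define
$$Y_{ia}=\mathbf 1_{A_a}(U_i)-\mathbf 1_{A_a}(U'_i),\qquad Z_{ia}=(\operatorname{div}\beta_a)_i .$$
These are fixed signed sums of two and six members of $\Phi$, evaluated at $X_i$.

For a real vector $t$ of any length, put $\Psi(t)=E\psi(\sum_jt_j\chi_j)$. Here the $\chi_j$ are i.i.d., symmetric on $\{-1,0,1\}$, and nonzero with probability $\pi=2\delta(1-\delta)$.

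**Step 1: choice of the sets.** Include each point in each $A_a$ independently with probability $\delta$. We check three properties.

(i) *The sets have VC dimension at most $v$.* If $v+1$ points are shattered, their $v(v+1)/2$ subsets of size $v-1$ are cut out by distinct sets $A_a$. The probability that this happens for some $v+1$ points is at most
$$J^{v+1}(q\delta^{v-1})^{v(v+1)/2}=(J^{2/v}q\delta^{v-1})^{v(v+1)/2}.$$
Since $(v-3)/(v-7)\ge1+4/v$, the base on the right is at most $6C_1c_1^7$, which we make at most $1/2$. Thus (i) fails with probability at most $2^{-55}$.

(ii) *$|A_a\setminus A_b|\ge\delta J/4$ for all $a\ne b$.* By Chernoff's bound, this fails with probability at most $q^2e^{-\delta J/16}$. That tends to zero uniformly in $v$, because $\delta\ge c_1n^{-1/3}$.

(iii) *With probability at least $1/2$ over $X$, for all vectors $t,t'$,*
$$\Big|\frac1q\sum_a\psi(t\cdot Y_a)-\Psi(t)\Big|\le\eta\delta,\qquad\Big|\frac1q\sum_a\psi(t'\cdot\beta_a)-\Psi(t')\Big|\le\eta\delta,\tag{3.5}$$
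*where $Y_a=(Y_{ia})_i$ and $\eta=C/\sqrt{C_1}$.*

To verify (iii), note that the $5n$ variables are distinct with probability at least $7/8$. Given distinct values, the vectors $Y_a$ are i.i.d. with independent coordinates distributed as $\chi_1$, and so are the vectors $\beta_a$. By (2.4) and Markov's inequality, (3.5) has probability at least $3/4$ over the sets and $X$ jointly. Hence (iii) holds with probability at least $1/2$ over the sets.

Fix sets having all three properties. By (i), $\Phi$ is of VC type with exponent $v$.

**Step 2: a Poincaré inequality for $\Psi$.** Put $B_\omega(t)=\pi\sum_j(1-\cos\omega t_j)$. The cosine representation of $\psi$ gives
$$\Psi(t)=E_\omega\Big[1-\prod_j\{1-\pi(1-\cos\omega t_j)\}\Big].$$
Each factor lies in $[0,1]$, so
$$\tfrac12E_\omega\min(1,B_\omega(t))\le\Psi(t)\le E_\omega\min(1,B_\omega(t)).$$
Applying (2.2) to the vector $(e^{\mathrm i\omega u_j})_j$ gives
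$$B_\omega(\nabla u)\ge\frac{\lambda_*}{2n}\sum_jB_\omega(u-u_j\mathbf 1).$$
By concavity of $\min(1,\cdot)$, it follows that $\Psi(\nabla u)\ge cn^{-1}\sum_j\Psi(u-u_j\mathbf 1)$. So for every $u$ there is a number $\kappa$ with $\Psi(u-\kappa\mathbf 1)\le C\Psi(\nabla u)$.

**Step 3: removing the constant.** Work on the event (3.5). Put $y_a=u\cdot Y_a$, $z_a=\nabla u\cdot\beta_a$ and $T_a=\sum_iY_{ia}$. Step 2 gives
$$\frac1q\sum_a\psi(y_a-\kappa T_a)\le\frac Cq\sum_a\psi(z_a)+C\eta\delta .$$
The $T_a$ take at most $2n+1$ values. We can therefore form a family $\mathcal M$ of at least $q/4$ disjoint pairs $\{a,b\}$ with $T_a=T_b$. This family depends on $X$ but not on $u$. By (2.3), for every $u$,
$$\frac1{|\mathcal M|}\sum_{\{a,b\}\in\mathcal M}\psi(y_a-y_b)\le\frac Cq\sum_a\psi(z_a)+C\eta\delta.\tag{3.6}$$

The counterpart of $z_a$ under $G_n$ is identically zero. For fixed $a\ne b$, the counterpart of $y_a-y_b$ is $W=n^{-1/2}\sum_i(Y_{ia}-Y_{ib})$. Its summands $Y_{ia}-Y_{ib}$ are i.i.d., centered and bounded by $2$, and by (ii) their variance $\sigma^2$ lies in $[\delta,2]$. Thus $EW^4\le10\sigma^2$, and (2.3) gives $E\psi(W)\ge\delta/11$.

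Taking $E^*$ in (3.6), we obtain $\delta/11\le C\rho+C\eta\delta$. Here $C$ does not depend on $C_1$ or $c_1$. For $C_1$ large, $\rho\ge c\delta$. ∎

This proves the lower bound in Theorem 2.2 for large even $n$. For odd $n$, use the construction on $n-1$ vertices and add an isolated observation $(U,\dots,U)$, with $U$ uniform. The means are preserved and the functions $Y_{ia},Z_{ia}$ vanish there, so only the constants change. For bounded $n$, use (3.4) with $p=1$.

## 4. A special procedure for graphs of bounded degree

The following is a dependent wild bootstrap [19, 9] whose covariance is fitted to the data. It starts from the usual network covariance estimator [10]. For a kernel on $\Phi\times\Phi$, let $\|\cdot\|_\infty$ denote the supremum of its absolute values.

> **Bootstrap algorithm with fitted weights**
>
> 1. Compute
> $$\hat\Sigma(\phi,\phi')=\frac1n\sum_i\sum_{j\in S_i}\big(\phi(X_i)-\langle P_n,\phi\rangle\big)\big(\phi'(X_j)-\langle P_n,\phi'\rangle\big).$$
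> 2. Call an $n\times n$ matrix $K$ admissible if it is positive semidefinite and $K\mathbf 1=0$. Put $\Sigma_K(\phi,\phi')=\sum_{i,j}K_{ij}\phi(X_i)\phi'(X_j)$. Choose an admissible $\hat K$ that minimizes $\|\Sigma_K-\hat\Sigma\|_\infty$ to within $1/n$.
> 3. Draw $u\sim N(0,\hat K)$ and return $\xi=\sum_iu_i\delta_{X_i}$.

For finite $\Phi$, the second step is a semidefinite program. In general, $\hat K$ can be chosen measurably from a countable dense set.

**Proposition 4.1.** *Suppose that $L=\log(2N(1/n))$ is finite. For every law in $\mathcal P(\Gamma,\Phi)$ and every $\delta\ge1/n$, this bootstrap satisfies*
$$E\rho\le C\min\Big\{1,\ \delta+\frac{N(\delta)+L^2}{n}+\sqrt{\frac Ln}\Big\}.$$

**Remark.** The weights can be made nonnegative if a data-dependent scale factor is allowed. Since $|H(\xi)-H(0)|\le\sum_i|u_i|$, conditioning on $\max_i|u_i|\le B$ changes $\rho$ by at most $1/n$ when $B=B(X)$ is large. The weights $w_i=1+u_i/B$ are then nonnegative and sum to $n$, and $\xi=B\sum_i(w_i-1)\delta_{X_i}$.

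*Proof.* Put $\bar\phi=\phi-\langle P,\phi\rangle$, and let $\Sigma$ be the covariance kernel of $G_n$.

**Step 1: reduction to covariances.** This is the standard local argument, as in [8, Proposition 6.3]. Fix $H$ of the form (2.1), and put $\alpha_{ia}=\bar\phi_a(X_i)/\sqrt n$. Let $\zeta$ be an independent centered Gaussian vector with covariance $(\Sigma(\phi_a,\phi_b))_{a,b}$, and set $W_t=\sqrt t\sum_i\alpha_i+\sqrt{1-t}\,\zeta$. Then
$$\frac d{dt}Ef(W_t)=\frac1{2\sqrt t}\sum_{i,a}E\alpha_{ia}f_{(a)}(W_t)-\frac12\sum_{a,b}\Sigma(\phi_a,\phi_b)Ef_{(a,b)}(W_t).$$
Deleting the summands in $S_i$ makes $W_t$ independent of $\alpha_i$. Deleting those in $S_i\cup S_j$ makes it independent of $(\alpha_i,\alpha_j)$. Taylor expansion therefore gives
$$\sum_aE\alpha_{ia}f_{(a)}(W_t)=\sqrt t\sum_{j\in S_i}\sum_{a,b}E(\alpha_{ia}\alpha_{jb})\,Ef_{(a,b)}(W_t)+O(tn^{-3/2}).$$
Hence $|EH(G_n)-Ef(\zeta)|\le C/\sqrt n$.

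Interpolating between two Gaussian vectors gives $|E^*H(\xi)-Ef(\zeta)|\le\frac12\|\Sigma_{\hat K}-\Sigma\|_\infty$. By the choice of $\hat K$, for every admissible $K$,
$$\rho\le\tfrac12\|\Sigma_K-\Sigma\|_\infty+\|\hat\Sigma-\Sigma\|_\infty+C/\sqrt n.\tag{4.1}$$
Taking $K=0$ shows that $\rho\le C$. It remains to exhibit a good $K$, and for this we may use the true law.

**Step 2: weights from Hájek projections.** Let $\Phi_0\subset\Phi$ be a $\delta$-net in $L_1(P)$ of size at most $r=N(\delta)$. Let $\mathbf e$ be a random vector whose coordinates form an orthonormal basis of the span of $\{\langle G_n,\phi_0\rangle:\phi_0\in\Phi_0\}$ in $L_2$. Following Hájek's projection idea [6], put
$$V_i=\sqrt n\,E(\mathbf e\mid X_i).$$
The vertices split into $\gamma$ independent sets. Within each, the spaces of centered functions of the $X_i$ are mutually orthogonal. Bessel's inequality gives
$$\frac1n\sum_iE(t\cdot V_i)^2\le\gamma|t|^2,\qquad\frac1n\sum_iE|V_i|^2\le\gamma r.\tag{4.2}$$

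The projection of $\langle G_n,\phi\rangle$ on the span has coordinates
$$b_\phi=E\big(\mathbf e\,\langle G_n,\phi\rangle\big)=\frac1n\sum_iEV_i\bar\phi(X_i).$$
If $\phi_0$ is the net point for $\phi$, then $E\langle G_n,\phi-\phi_0\rangle^2\le\gamma\langle P,(\phi-\phi_0)^2\rangle\le2\gamma\delta$. By orthogonality,
$$|b_\phi-b_{\phi_0}|^2\le2\gamma\delta,\qquad|\Sigma(\phi,\phi')-b_\phi\cdot b_{\phi'}|\le2\gamma\delta.\tag{4.3}$$
Moreover, for $\phi_0\in\Phi_0$,
$$|V_i\cdot b_{\phi_0}|=\Big|\sum_{j\in S_i}E(\bar\phi_0(X_j)\mid X_i)\Big|\le2\gamma.\tag{4.4}$$

Put $\tilde V_i=V_i\mathbf 1(|V_i|^2\le n)$, let $\bar V$ be the average of these vectors, and take the admissible matrix
$$K_{ij}=n^{-2}(\tilde V_i-\bar V)\cdot(\tilde V_j-\bar V).$$
For $g\in\mathcal G=\{\bar\phi:\phi\in\Phi\}\cup\{1\}$, define
$$D_g=\frac1n\sum_i\{\tilde V_ig(X_i)-EV_ig(X_i)\},$$
and put
$$\Delta_1=\sup_{g\in\mathcal G,\,\phi_0\in\Phi_0}|D_g\cdot b_{\phi_0}|,\qquad\Delta_2=\sup_{g\in\mathcal G}|D_g| .$$
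Since $D_1=\bar V$, we have $\Sigma_K(\phi,\phi')=\hat b_\phi\cdot\hat b_{\phi'}$, where
$$\hat b_\phi=b_\phi+D_{\bar\phi}-\langle P_n,\bar\phi\rangle D_1 .$$
Using $|\langle P_n,\bar\phi\rangle|\le2$ and (4.3), we obtain
$$\|\Sigma_K-\Sigma\|_\infty\le2\gamma\delta+6\Delta_1+6\Delta_2\sqrt{2\gamma\delta}+9\Delta_2^2\le C(\delta+\Delta_1+\Delta_2^2).\tag{4.5}$$
The vector error $\Delta_2$ enters only through its square. This is what produces $r/n$ in place of $\sqrt{r/n}$.

**Step 3: the truncation bias.** By (4.2), $n^{-1}\sum_i\Pr(|V_i|^2>n)\le\gamma r/n$. Together with (4.4), this gives the first bound below. The Cauchy–Schwarz inequality and (4.2), applied to $t\cdot ED_g$, give the second:
$$|ED_g\cdot b_{\phi_0}|\le4\gamma^2r/n,\qquad|ED_g|^2\le4\gamma^2r/n.\tag{4.6}$$

**Step 4: the fluctuations.** Split the vertices into at most $\gamma^3$ classes, in each of which distinct vertices are at distance at least four. Within a class $I$, the vectors $(X_j)_{j\in S_i}$, $i\in I$, are independent. We may therefore symmetrize each centered sum over $I$ with random signs, and condition on $X$.

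A $1/n$-net of $\Phi$ in $L_1((P_n+P)/2)$ provides at most $e^L$ members of $\mathcal G$ such that each $g\in\mathcal G$ has a representative $g_*$ with
$$\sum_i|g(X_i)-g_*(X_i)|\le2 .$$

First consider the scalar summands
$$g(X_i),\qquad g(X_i)\sum_{j\in S_i}g'(X_j),\qquad(\tilde V_i\cdot b_{\phi_0})\,g(X_i).$$
They are bounded by $C$, the last by (4.4). Passing to representatives changes a symmetrized sum by at most $C$, and leaves at most $e^{2L}$ sums of each type. Their expected maximum is at most $C\sqrt{nL}$. Empirical centering changes $\hat\Sigma$ by at most $C\sup_\phi|\langle P_n,\bar\phi\rangle|$. With (4.6), we conclude that
$$E\|\hat\Sigma-\Sigma\|_\infty\le C\sqrt{L/n},\qquad E\Delta_1\le C\big(r/n+\sqrt{L/n}\big).\tag{4.7}$$

For the vector summands $\tilde V_ig(X_i)$, passing to representatives costs at most $2\sqrt n$. We then replace the signs by standard normal variables, which costs a constant factor by Jensen's inequality. Given $X$, this leaves at most $e^L$ Gaussian vectors, each with covariance at most $4A$, where $A=\sum_{i\in I}\tilde V_i\tilde V_i^{\mathsf T}$. By Gaussian concentration, their largest squared norm has expectation at most $C(\operatorname{tr}A+L\|A\|_{\rm op})$.

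By (4.2), $E\operatorname{tr}A\le\gamma nr$. Bounding $\|A-EA\|_{\rm op}$ by the Frobenius norm and using independence,
$$E\|A\|_{\rm op}\le\gamma n+\Big(\sum_{i\in I}E|\tilde V_i|^4\Big)^{1/2}\le\gamma n+n\sqrt{\gamma r}.$$
Together with (4.6), this gives
$$E\Delta_2^2\le C(r+L\sqrt r)/n\le C(r+L^2)/n.\tag{4.8}$$
Substituting (4.5), (4.7) and (4.8) in (4.1) completes the proof. ∎

*Proof of the upper bounds in Theorems 2.1 and 2.2.* If $|\Phi|\le p$, take $\delta=1/n$ and use $N(\delta)\le p$, $L\le\log2p$ and $L^2\le Cp$.

For a class of VC type, the bound $E\rho\le C$ suffices when $n^{1/(v+1)}<10$. Otherwise take $\delta=10n^{-1/(v+1)}$, so that $N(\delta)/n\le n^{-1/(v+1)}$. In this case $v\le\log n$ and $L\le C\log^2n$. The terms involving $L$ are then at most $Cn^{-1/11}\le Cn^{-1/(v+1)}$. ∎

**Remark.** The term $p/n$ is entirely the price of reweighting. For finite $\Phi$, one can simulate a Gaussian vector whose covariance is the positive semidefinite matrix nearest to $\hat\Sigma$ in $\|\cdot\|_\infty$. By Step 1 and (4.7), its expected error is at most $C\sqrt{\log(2p)/n}$, but its draws need not lie in the span of the data.

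If $\Gamma$ is a disjoint union of cliques, in particular for independent data, then $\hat\Sigma=\Sigma_K$ for an admissible $K$. By (4.1) and (4.7), our bootstrap then has expected error at most $C\sqrt{L/n}$.

## 5. Applications to particular dependency structures

**Example 5.1 (expanders).** Apply Proposition 3.2 to a cubic expander with $m=n$, $k=1$ and $p\ge C_0n$. The observations are bounded and identically distributed. The covariance of $G_n$ on $\Phi$ is diagonal, with entries bounded away from zero. Yet, with probability at least $1-e^{-n}$, every bootstrap has $\rho\ge c$.

The proof uses only the functions $\psi(x)$ and $h(x)h(y)$, which are finite signed mixtures of indicators of half-lines and quadrants. So for some pair of coordinates, the bootstrap distribution function is also at Kolmogorov distance at least $c$ from the true one.

**Example 5.2 (the circle).** The nearest-neighbor graph in [8, Example 6.4.3] contains the $n$-cycle, for which $\lambda_{k+1}\ge4k^2/n^2$. Taking $k=\lfloor n^{4/5}\rfloor$ in Proposition 3.2 gives $\rho\ge cn^{-2/5}$, with probability at least $1-e^{-n}$, once $p\ge C_0n$. This is the rate at which the tapered block bootstrap estimates a single variance [16]. With this many test functions, no data-dependent matching of blocks can improve on it in the worst case.

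**Example 5.3 (half-spaces).** Let $\Phi$ consist of the closed half-spaces in $\mathbb R^{4D}$ with rational coefficients, where $D\ge3$, and let $\Gamma$ be a cubic expander on $n$ vertices. Then
$$cD^{-2}n^{-8/D}\le R(\Gamma,\Phi)\le Cn^{-1/(4D+2)}.$$
For independent data the error is $O(\sqrt{D\log n/n})$ by the preceding remark. Thus three neighbors per observation suffice to produce a curse of dimensionality for a classical Donsker class.

The upper bound is Theorem 2.2 with $v=4D+1$. For the lower bound, choose a prime $\ell\ge5$ with $\ell^D\ge C_2n^4$ and $\ell\le Cn^{4/D}$, where $C_2$ is large. Let $\Lambda=\{-(\ell-1)/2,\dots,(\ell-1)/2\}^D$. Attach independent uniform elements of $\Lambda$ to the vertices and edges, and put
$$X_i=(U_i,\pm U_e,\pm U_{e'},\pm U_{e''}),$$
where $e,e',e''$ are the edges at $i$ and the signs record their orientations. These observations are identically distributed.

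For $k\in\Lambda$, let $\sigma_k(x)=\sin(2\pi k\cdot x/\ell)$. Summing its increments in the integer variable $k\cdot x$ expresses it, on $\Lambda$, as a combination of half-space indicators with coefficients of absolute sum at most $4D\ell$. Put $\delta=1/(12D\ell)$. Since $\sigma_k$ is odd, both
$$y_k=\delta\sum_iu_i\sigma_k(U_i)\qquad\text{and}\qquad z_k=\delta\sum_e(\nabla u)_e\sigma_k(U_e)$$
are values of $\xi$ on combinations with coefficients of absolute sum at most one.

A signed sum of two or four of the $U$'s that does not cancel formally vanishes modulo $\ell$ with probability $\ell^{-D}$. So with probability at least $1/2$, no such sum vanishes. On that event, for $k$ uniform on $\Lambda$, the variables $\sigma_k(U_\cdot)$ have the same second and fourth mixed moments as the sines of independent uniform angles. Now (2.2), (2.3) and $\sum_iu_i=0$ give
$$\frac1{|\Lambda|}\sum_k\psi(y_k)\le\min(1,\delta^2|u|^2)\le C\min(1,\delta^2|\nabla u|^2)\le\frac C{|\Lambda|}\sum_k\psi(z_k).$$
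Under $G_n$, the counterpart of $z_k$ is zero. For $k\ne0$, the counterpart of $\psi(y_k)$ has expectation at least $c\delta^2$ by (2.3). Taking $E^*$ gives $\rho\ge c\delta^2$, as required.

Two questions remain open. One is the exact exponent in Theorem 2.2. The other concerns identically distributed observations. For these we have shown consistency when $p=o(n)$ and failure when $p\ge C_0n$, but our example attaining $p/n$ for smaller $p$ has unequal marginals.
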